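# Robust Convergence and Stalling of Unsafeguarded BFGS Trust Region Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of trust region algorithms needs a bound on the Hessian approximations. For the BFGS update, such a bound is usually obtained by assuming convexity or by adding a safeguard. We determine when the safeguard can be omitted if convergence is to survive small changes in the objective. We treat, in exact arithmetic, algorithms that take optimal locally constrained steps (hooksteps), update at every accepted step of positive curvature, and adjust the radius by a rule of the usual type.

Let $f$ be a $C^2$ function of $n\ge3$ variables with bounded level sets. If its Hessian is everywhere positive definite on the orthogonal complement of its gradient, the iterates converge to the minimizer from all initial data. For *every other* such $f$, there is an arbitrarily small $C^2$ perturbation on which, for a suitable initial point, matrix and radius, the iterates converge to a nonstationary point. The Rayleigh quotients of the Hessian approximations in the gradient directions can be made to grow faster than any prescribed sequence. The same failure occurs on a $C^\infty$ function with the identity as initial matrix.

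**Key words.** Unconstrained optimization, trust region methods, BFGS update, global convergence, pseudoconvexity.

## 1. Introduction.

Consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\tag{1.1}$$

where $f$ is twice continuously differentiable with gradient $g$. A trust region algorithm computes its step from $x_k$ by minimizing the model

$$\psi_k(x_k+p)=f_k+g_k^Tp+\tfrac12p^TB_kp\tag{1.2}$$

over a ball. Here $f_k=f(x_k)$, $g_k=g(x_k)$, and $B_k$ approximates the Hessian.

If $\{B_k\}$ is bounded, then $g_k\to0$ under standard assumptions [13]. Powell [12] showed that

$$\|B_k\|\le\beta(1+k)\tag{1.3}$$

still gives $\liminf\|g_k\|=0$. The BFGS matrices obey (1.3) when $f$ is convex [10]. For general $f$, recent analyses such as [6] continue to assume a growth bound.

Carter [1] observed that for positive definite matrices it is enough to have

$$g_k^TB_kg_k\le\beta\,g_k^Tg_k.\tag{1.4}$$

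He left open whether secant updates satisfy (1.4), or its analogue with linear growth, and he gave safeguards that enforce it. This raises the question of which objectives need such a safeguard.

We answer this question for the BFGS update, within the class of algorithms defined in Section 2. Following [5], call $f$ *strongly pseudoconvex* if, for all $x$ and all $v\ne0$,

$$g(x)^Tv=0\ \Longrightarrow\ v^T\nabla^2f(x)v>0.\tag{1.5}$$

Our results, for functions with bounded level sets, are the following.

(a) If (1.5) holds, the unsafeguarded algorithm converges to the minimizer from all initial data (Theorem 4).

(b) Suppose that $n\ge3$ and (1.5) fails at even one point. Then an arbitrarily small $C^2$ perturbation of $f$ makes the iterates converge to a nonstationary point, for a suitable initial point, matrix and radius (Theorems 8 and 9). This applies, for example, to every function with a nonconvex level set. Thus (1.5) is necessary and sufficient for global convergence that persists under perturbation.

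(c) For $n\ge3$, the same failure occurs on a $C^\infty$ function with $B_0=I$ and any given initial radius (Theorem 10). Here and in (b), the quotients in (1.4) can exceed any prescribed rate of growth. Carter's question therefore has a negative answer for the BFGS update.

(d) Convergence to a nonstationary point requires the trust region constraint to be active infinitely often. It also requires $n\ge3$, unless infinitely many updates are skipped (Theorem 3).

The closest earlier results concern line searches. Dai [2], [3], Mascarenhas [7], [8] and Diao [4] constructed particular smooth functions on which the BFGS method fails. Their steps stay bounded away from zero, and their iterates approach a cycle or escape to infinity. Xie [14] obtains convergence to a nonstationary point for a nonsmooth function. In (b) the iterates converge, and the objective can be placed next to any given function that violates (1.5).

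Two of our techniques are borrowed. Trace and determinant estimates for the BFGS update go back to Powell [11]. Building the objective while the algorithm runs is the resisting oracle method of Nemirovski and Yudin [9].

Section 2 defines the algorithms. Section 3 contains the convergence results, and Section 4 constructs the failing runs. Section 5 summarizes the results and their limits.

## 2. Preliminaries.

Norms of vectors and matrices are Euclidean. We write $\hat v=v/\|v\|$, $B[v]=v^TBv$ and $c(B,v)=B[\hat v]$. The norm $\|\varphi\|_{C^j}$ is the supremum over $\mathbb R^n$ of the derivatives of $\varphi$ of orders $0,\dots,j$. We fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$.

Let $B$ be positive definite and $g\ne0$. A *step for* $(g,B)$ is a vector

$$p=-(B+\lambda I)^{-1}g,\qquad\lambda\ge0.$$

It is *full* if $\lambda=0$ and *constrained* otherwise. With $pred(v)=-g^Tv-\frac12B[v]$, every step satisfies

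$$-g^Tp=B[p]+\lambda\|p\|^2,\qquad-\tfrac12g^Tp\le pred(p)\le-g^Tp.\tag{2.1}$$

Since $p$ maximizes $pred(v)-\frac12\lambda\|v\|^2$, we also have

$$pred(p)\ge pred(v)\quad\text{for }\|v\|\le\|p\|,\text{ and for all }v\text{ if }p\text{ is full}.\tag{2.2}$$

Put $B^p=B-Bpp^TB/B[p]$. This matrix is positive semidefinite, its null space is spanned by $p$, and $B^p[v]=\min_tB[v-tp]$. The BFGS update is

$$U(B,p,y)=\begin{cases}B^p+yy^T/y^Tp&\text{if }y^Tp>0,\\B&\text{otherwise (the update is skipped).}\end{cases}\tag{2.3}$$

Fix constants $0<\sigma_1\le1\le\sigma_2$, $0<\eta_0\le\eta_1<1$, $0<\tau_1\le1$ and $0<\tau_2<1\le\tau_3$.

**Procedure 1 (the trust region algorithm)**

Given $x_0$, a positive definite $B_0$ and a radius $\Delta>0$, do the following for $k=0,1,\dots$, stopping if $g_k=0$.

(1) Choose a trial step $p$ for $(g_k,B_k)$ with $\|p\|\le\sigma_2\Delta$, and with $\|p\|\ge\sigma_1\Delta$ if $p$ is constrained.

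(2) Set $\rho=(f_k-f(x_k+p))/pred(p)$. Reject $p$ if $\rho<\eta_0$ and accept it if $\rho\ge\eta_1$. In between, either decision is allowed.

(3) Replace $\Delta$ by some $\Delta'\in[\tau_1\|p\|,\tau_3\Delta]$. Take $\Delta'\ge\Delta$ if $p$ is constrained and $\rho\ge\eta_1$. If $p$ was rejected, take $\Delta'\le\tau_2\Delta$ and return to (1).

(4) Set $p_k=p$, $x_{k+1}=x_k+p_k$, $y_k=g_{k+1}-g_k$ and $B_{k+1}=U(B_k,p_k,y_k)$.

The case $\sigma_1=\sigma_2=1$ is exact solution of the trust region subproblem. An *implementation* is any deterministic way of making the choices above from the initial data, the function values computed so far, and the gradients at the iterates. We write $\Delta_k$ for the radius at the start of iteration $k$.

If $L$ bounds $\|\nabla^2f\|$ within distance $1$ of $x_k$, then (2.1) gives

$$\rho\ge1-\frac{L\|p\|^2}{2\,pred(p)}\qquad\text{for }\|p\|\le1.\tag{2.4}$$

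By (2.2) and (2.4), each iteration has finitely many trial steps.

**LEMMA 1.** Let $\{t_k\}$ be positive and nonincreasing. Suppose that, for $k\ge k_0$, every trial step of iteration $k$ with $\|p\|\le t_k$ is constrained and has $\rho\ge\eta_1$. Then $\inf_{k\ge k_0}\|p_k\|/t_k>0$.

*Proof.* The radius can decrease only after a trial step longer than $t_k$, and it is then at least $\tau_1t_k$. Hence $\Delta\ge\min\{\Delta_{k_0},\tau_1t_k\}$ throughout iteration $k$. The accepted step is either longer than $t_k$ or of length at least $\sigma_1\Delta$. □

## 3. Convergence without safeguards.

We say that an infinite run *stalls* if $\{x_k\}$ is bounded, $p_k\to0$ and $\inf\|g_k\|>0$. Any run that converges to a nonstationary point stalls. In this section $L>0$ bounds $\|\nabla^2f\|$ within distance $1$ of the convex hull of the iterates.

The first result says that, in a stalling run, the model has almost no slope in directions of moderate curvature.

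**LEMMA 2.** Suppose that a run stalls, and let $\Lambda\ge L$. Define

$$s_k=\max\{|g_k^Tv|:\ \|v\|=1,\ B_k[v]\le\Lambda\},$$

with $s_k=0$ if there is no such $v$. Then $s_k\to0$. In particular, $c(B_k,g_k)\to\infty$, and $g_k^T\hat p_k\to0$ along the iterations whose update is not skipped.

*Proof.* Suppose that $s_k\ge2s>0$ infinitely often. Whenever $s_k\ge s$, (2.2) shows that every step of iteration $k$ satisfies

$$pred(p)\ge s_k\|p\|-\tfrac12\Lambda\|p\|^2,\tag{3.1}$$

and that the full step has $pred(p)\ge s^2/(2\Lambda)$.

For such $k$ we claim that $s_{k+1}\ge s_k-2\Lambda\|p_k\|$. If the update is skipped, use the vector $v$ that defines $s_k$. Otherwise use $\hat p_k$. It satisfies $B_{k+1}[\hat p_k]=y_k^Tp_k/\|p_k\|^2\le L$ and

$$-g_{k+1}^T\hat p_k\ge pred(p_k)/\|p_k\|-L\|p_k\|,$$

so the claim follows from (3.1).

If $k$ is also so large that $\|p_k\|\le s/\Lambda$, then (3.1) gives $f_k-f_{k+1}\ge\frac12\eta_0s\|p_k\|$. Therefore

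$$s_{k+1}\ge s_k-\frac{4\Lambda}{\eta_0s}(f_k-f_{k+1}).$$

The sequence $\{f_k\}$ converges. Induction from a late index with $s_k\ge2s$ thus gives $s_k\ge s$ for all large $k$.

Since $pred(p)\le\|g_k\|\|p\|$, the full steps now have lengths bounded away from zero. By (3.1) and (2.4), Lemma 1 applies with a constant $t_k$. This contradicts $p_k\to0$, so $s_k\to0$.

The last two assertions follow by testing $\hat g_k$ at iteration $k$, with $\Lambda$ arbitrary, and $\hat p_k$ at iteration $k+1$. □

**THEOREM 3.** Suppose that a run stalls.

(a) There are a limit point $\bar x$ and a unit vector $v$ with $g(\bar x)^Tv=0$ and $v^T\nabla^2f(\bar x)v=0$.

(b) Infinitely many accepted steps are constrained.

(c) If only finitely many updates are skipped, then $n\ge3$.

*Proof.* We often drop the index $k$ and write $+$ for $k+1$. Put $a=-g^Tp$ and $b=y^Tp$.

(a) If $b/\|p\|^2\to0$ along a sequence of updates that are not skipped, then a limit point of $(x_k,\hat p_k)$ has the required properties by Lemma 2.

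Otherwise $\|y\|^2/b\le L^2\|p\|^2/b$ is bounded over these updates, and taking traces in (2.3) gives (1.3). Let $t_k=t/(1+k)$ with $t>0$ small. The full step is longer than $t_k$, since its length is at least $\|g_k\|/\|B_k\|$. Comparison with the direction $-g_k$ in (2.2) shows that every step satisfies

$$pred(p)\ge\tfrac12\|g_k\|\min\{\|p\|,t_k\}.$$

By (2.4), Lemma 1 applies. Hence $f_k-f_{k+1}$ is at least a positive multiple of $1/(1+k)$, which is impossible for bounded iterates.

(b) Suppose that all late steps are full, and let $H=B^{-1}$. Consider an update that is not skipped. With $\kappa=1+H[y]/b$, the inverse form of (2.3) is

$$H_+=H-(py^TH+Hyp^T)/b+\kappa\,pp^T/b.$$

Multiplying by $g$ gives $H_+g=(a/b)(Hy-\kappa p)$. On the other hand, $H_+g=H_+(g_+-y)=-(p+p_+)$. Eliminating $Hy$, we find

$$\operatorname{tr}H_+=\operatorname{tr}H-\kappa\|p\|^2/b+2p^T(p+p_+)/a.$$

Also $\operatorname{tr}B_+=\operatorname{tr}B-\|g\|^2/a+\|y\|^2/b$. Since $\kappa\ge1$ and $\|y\|\le L\|p\|$, the quantity $\Phi=\operatorname{tr}B+L^2\operatorname{tr}H$ satisfies

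$$\Phi_+\le\Phi-\frac{\|g\|^2-2L^2p^T(p+p_+)}{a}.\tag{3.2}$$

Skipped updates leave $\Phi$ unchanged, so $\Phi_k$ is eventually nonincreasing. Then $\|g_k\|\le\Phi_k\|p_k\|\to0$, a contradiction.

(c) Part (a) excludes $n=1$, so let $n=2$ and let $k$ be large. Put $T=\operatorname{tr}B$ and $D=\det B$. Lemma 2 gives $T\to\infty$ and $\lambda\|p\|\le a/\|p\|\to0$. Consequently $\|Bp\|=\|g+\lambda p\|\ge L\|p\|$.

We have $D_+=Db/B[p]$. The Cayley–Hamilton theorem gives $T\,B[p]=\|Bp\|^2+D\|p\|^2$, and hence $T_+=D\|p\|^2/B[p]+\|y\|^2/b$. These relations imply

$$\frac{1+L^2/D_+}{T_+}\ge\frac{B[p]}{D\|p\|^2}\ge\frac{1+L^2/D}{T}.$$

Since $T\to\infty$, it follows that $D\to0$.

Let $M$ be the larger eigenvalue of $B$, with unit eigenvector $z$. Let $\gamma=|g^Tz|$, and let $\vartheta$ be the size of the other component of $g$. Lemma 2 gives $\vartheta\to0$. Expanding $a$ in the eigenvectors, we obtain

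$$\frac a{\|p\|}\ge\vartheta+(\gamma-\vartheta)|z^T\hat p|=\vartheta+\frac1M\cdot\frac{(\gamma-\vartheta)\gamma}{\|p\|+\lambda\|p\|/M}.$$

The last fraction tends to infinity.

The equation $B_+p=y$ gives $|z_+^T\hat p|\le L/M_+$ and $b/\|p\|^2\le(D_++L^2)/M_+$. So, for a constant $C>0$,

$$a/\|p\|=-g_+^T\hat p+b/\|p\|\le\vartheta_++C/M_+.$$

Thus the positive sequence $\vartheta_k+C/M_k$ is eventually nondecreasing. But it tends to zero. □

**THEOREM 4.** Let $f\in C^2$ be strongly pseudoconvex with bounded level sets. For all initial data, Procedure 1 stops at, or converges to, the unique minimizer of $f$.

*Proof.* By (1.5), every critical point of the restriction of $f$ to a line is a strict local minimizer. The restriction therefore has no local maximizer, and

$$g(x)^Tp=0,\ p\ne0\ \Longrightarrow\ f(x+p)>f(x).\tag{3.3}$$

In particular, the minimizer is unique and is the only stationary point.

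In an infinite run the iterates are bounded and $pred(p_k)\to0$, so $g_k^Tp_k\to0$. Every limit point $(x,p)$ of $(x_k,p_k)$ satisfies $g(x)^Tp=0$ and $f(x+p)\le f(x)$. By (3.3), $p_k\to0$.

Theorem 3(a) shows that the run does not stall, so $\liminf\|g_k\|=0$. The minimizer is therefore a limit point. Since $\{f_k\}$ decreases, it is the only one. □

## 4. Convergence to nonstationary points.

The construction alternates two updates. In the first, $y^Tp$ is tiny, which creates a huge eigenvalue nearly in the gradient direction. The next step is constrained and fails to remove that eigenvalue. The second update then removes almost all the slope in the remaining directions.

Lemmas 5 and 6 take place in $\mathbb R^3$. For $n>3$ we apply them in a three-dimensional subspace containing the gradients $g_k$, with every $B_k$ equal to the identity on its orthogonal complement. Steps and updates preserve this structure.

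Let $K\ge1$ and $0<\epsilon<1$, and let $B$ be positive definite. We call $(g,B)$ a *$(K,\epsilon)$-stiff pair*, with orthonormal frame $(e,u,z)$, if

$$g=\gamma z-\epsilon^2e,\qquad B[e]\le K\epsilon^4,\qquad K\,B[v]\ge\epsilon^{-4}(z^Tv)^2+(\tilde u^Tv)^2\quad\text{for all }v.\tag{4.1}$$

Here $1/K\le\gamma\le K$, and $\tilde u=u+\xi e$ for some $\xi$ with $|\xi|\le K\epsilon^2$.

**LEMMA 5.** Given $K$ and $0<r\le R$, there is a constant $C$ such that the following holds for every $(K,\epsilon)$-stiff pair with $\epsilon\le1/C$. The full step is longer than $R$. Every step $p$ with $r\le\|p\|\le R$ satisfies

$$\|\hat p-e\|\le C\epsilon,\qquad-g^T\hat p\le C\epsilon^2.$$

Moreover, $\hat p$ extends to an orthonormal frame $(\hat p,w,\nu)$ with

$$\|\nu-z\|\le C\epsilon,\qquad B^p[w]\ge1/C,\qquad\epsilon/C\le|g^Tw|\le C\epsilon.$$

*Proof.* Let $p$ be any step with $\|p\|\le R$. Put

$$a=-g^Tp=\epsilon^2e^Tp-\gamma z^Tp.$$

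Then $B[p]\le a\le(K+1)R$. By (4.1), $|z^Tp|\le\epsilon^2\sqrt{Ka}$, and so $a=O(\epsilon^2)$. Using (4.1) again gives $z^Tp=O(\epsilon^3)$ and $u^Tp=O(\epsilon)$. Since $a>0$, we also have $e^Tp\ge-O(\epsilon)$. For $\|p\|\ge r$, these facts give the first two estimates.

The full step has $a=g^TB^{-1}g\ge(g^Te)^2/B[e]\ge1/K$. It must therefore be longer than $R$.

Define $Qv=(\tilde u^Tv,\ z^Tv/\epsilon)\in\mathbb R^2$. By (4.1), $K\,B^p[v]$ is at least the squared distance from $Qv$ to the span of $Qp$. The vectors $Q(u\pm\epsilon z)=(1,\pm1)$ are orthogonal and have length $\sqrt2$. Their squared distances to that span thus sum to at least $2$. Choose $v=u\pm\epsilon z$ with $B^p[v]\ge1/K$.

Let $w$ be the normalization of $v-(v^T\hat p)\hat p$. Since $v^T\hat p=O(\epsilon)$, we have

$$w=u+O(\epsilon),\qquad B^p[w]\ge1/(2K),\qquad g^Tw=\pm\gamma\epsilon+O(\epsilon^3).$$

One of the two unit normals to $\hat p$ and $w$ is $z+O(\epsilon)$. □

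The essential point of the next lemma is that $K$ does not depend on $\epsilon$.

**LEMMA 6.** Let $p$ be a step for $(g,B)$, and let $(\hat p,w,\nu)$ be an orthonormal frame with $\omega=g^Tw\ne0$. Put $\alpha=-g^T\hat p>0$ and $\mu=B^p[w]>0$. Fix $\Gamma\ne0$, numbers $0<r\le R$, and a compact set $J\subset(0,\infty)$. For $\epsilon>0$ define

$$y=\Gamma\nu+\epsilon^4p/\|p\|^2,\qquad g'=g+y,\qquad B'=U(B,p,y)=B^p+yy^T/\epsilon^4.\tag{4.2}$$

There is a constant $K$ such that the following holds for all sufficiently small $\epsilon$.

The full step for $(g',B')$ is longer than $R$. Let $p'$ be any step for $(g',B')$ with $r\le\|p'\|\le R$, and let $\gamma\in J$. Then there is a vector $y'$ with $y'^Tp'>0$ such that

$$g''=g'+y',\qquad B''=U(B',p',y')$$

form a $(K,\epsilon)$-stiff pair with this $\gamma$. The step $p'$ and the new frame $(e,u,z)$ satisfy

$$\hat p^Tp'\ge\frac1K,\qquad\big\|p'-\|p'\|\hat p\big\|\le\frac{2|\omega|}\mu,\qquad\|e-\hat p\|\le\frac{2\alpha}{|\omega|},\qquad\|z-\nu\|\le|\omega|.\tag{4.3}$$

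*Proof.* All estimates are for $\epsilon\to0$ and are uniform in $p'$ and $\gamma$. Since $B'[p]=\epsilon^4$,

$$g'^T(B')^{-1}g'\ge(g'^Tp)^2/\epsilon^4\to\infty.$$

As $g'$ is bounded, the full step is eventually longer than $R$.

(i) *The step $p'$.* Write $p'=t_1\hat p+t_2w+t_3\nu$, and let $\lambda$ be its multiplier. By (2.1), both $\lambda$ and $B'[p']$ are bounded. Hence $y^Tp'\to0$, and so $t_3\to0$. In the equation

$$(B^p+\lambda I)p'+\epsilon^{-4}(y^Tp')\,y=-g',$$

the scalar $\epsilon^{-4}y^Tp'$ is bounded, because the other terms are bounded and $\|y\|\ge|\Gamma|$. Inner products with $\hat p$ and $w$ give

$$\lambda t_1=\alpha+o(1),\qquad(\mu+\lambda)t_2=-\omega+o(1).$$

Thus $t_1$ and $|t_2|$ are bounded below by positive constants, and $|t_2|\le|\omega|/\mu+o(1)$. This proves the first two estimates in (4.3). It also shows that

$$-g'^Tp'\ge B'[p']\ge B^p[p']=\mu t_2^2+o(1)\tag{4.4}$$

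is bounded away from zero.

(ii) *The matrix $E=(B')^{p'}$.* The vector $B'p'=-g'-\lambda p'$ is bounded. By (4.4), therefore, $E=yy^T/\epsilon^4+O(1)$. The largest eigenvalue $M$ of $E$ is asymptotic to $\Gamma^2\epsilon^{-4}$, and it has a unit eigenvector $z\to\nu$. Since $Ep'=0$, we have $z^Tp'=0$.

We also have $E[p]\le B'[p]=\epsilon^4$. Because $|t_2|$ is bounded below, $E[v]=O(\epsilon^4)$ for all unit vectors $v$ in the plane spanned by $p$ and $p'$. By the minimax principle, the other two eigenvalues of $E$ are $O(\epsilon^4)$.

(iii) *The new pair.* The projection of $-g'$ onto $z^\perp$ tends to $\alpha\hat p-\omega w\ne0$. Write this projection as $hu$, with $h>0$ and $\|u\|=1$. Choose the unit vector $e$ orthogonal to $u$ and $z$ so that it tends to the normalization of $\hat p+(\alpha/\omega)w$. The last two estimates in (4.3) follow.

Set $g''=\gamma z-\epsilon^2e$. Then

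$$y'=\zeta z+h\tilde u,\qquad\tilde u=u-(\epsilon^2/h)e,$$

where $\zeta$ is bounded. By (4.4), the number $b=y'^Tp'=-g'^Tp'-\epsilon^2e^Tp'$ lies between two positive constants. So $B''=E+y'y'^T/b$, and

$$B''[e]=E[e]+\epsilon^4/b=O(\epsilon^4).$$

Finally, the inequality $(X+Y)^2\ge\frac12Y^2-X^2$ gives

$$B''[v]\ge(M-\zeta^2/b)(z^Tv)^2+\frac{h^2}{2b}(\tilde u^Tv)^2.$$

Hence (4.1) holds with $K$ independent of $\epsilon$. □

We now repeat these two updates forever and realize them on a smooth function. Given a sequence $\{M_k\}$ with $M_k\ge1$, we say that a run has *property* (S) if:

- the iterates converge to a point where the gradient is nonzero;
- every accepted step has $\rho=1$ and $y_k^Tp_k>0$;
- $c(B_k,g_k)\ge M_k$ for all large $k$.

**LEMMA 7.** Fix $n\ge3$, an implementation, and numbers $0<\Delta^-\le\Delta^+$, $\gamma_0>0$, $q\ne0$ and $\Lambda\ge|q|$. Put $R=\sigma_2\Delta^+$, and fix

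$$0<d_0\le\min\{1,\ \sigma_1\Delta^+/\tau_3,\ \gamma_0/(4|q|)\}.$$

There is a constant $C$ such that, for every $m\in(0,1]$, $K$ and $\{M_k\}$, there is an $\epsilon_0>0$ with the following property.

Suppose that the implementation begins an iteration, which we number $0$, with $\Delta_0\in[\Delta^-,\Delta^+]$. Let $(g_0,B_0)$ be $(K,\epsilon)$-stiff, with $\epsilon\le\epsilon_0$, $\gamma=\gamma_0$ and frame $(e,u,z)$. Let $A$ be symmetric with $\|A\|\le\Lambda$ and $Ae=qz$, and put

$$G_0(x_0+v)=f_0+g_0^Tv+\tfrac12A[v]+m\|v\|^2.$$

Let $F_0\in C^2$ satisfy

$$F_0=G_0\ \text{ for }\|x-x_0\|\le d_0,\qquad F_0\ge\min\{G_0,f_0\}\ \text{ for }\|x-x_0\|\le3R.\tag{4.5}$$

Then there is a $\varphi\in C^\infty$, supported in $0<\|x-x_0\|\le d_0$ and with $\|\varphi\|_{C^2}\le Cm$, such that the run continued on $F_0+\varphi$ has property (S).

*Proof.* We first fix some sequences. Take $\theta\in(\tau_2,1)$ and $r_0=\min\{d_0,\Delta^-\}$. Given $r_k$, choose an integer $N_k\ge0$ with $\tau_2^{N_k}R\le\theta^{N_k+1}r_k$, and put

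$$r_{k+1}=\tfrac12(1-\theta)(\tau_1\sigma_1)^{N_k+1}r_k,\qquad m_k=m\,2^{-k}r_{k+1}^{k+2}\quad(k\ge1),\qquad m_0=m.$$

Choose $\delta_k>0$ with

$$\delta_{k+1}\le\delta_k/2,\qquad\delta_k\le1/M_k,\qquad C_1\delta_k\le m_kr_{k+1}^2.$$

The constant $C_1\ge1$ is specified in (iii) and depends only on $R$, $\gamma_0$ and $\Lambda$.

Part (ii) will supply gradients $g_k$ and orthonormal pairs $(e_k,z_k)$, starting from $(e_0,z_0)=(e,z)$. With $P_k=I-e_ke_k^T$, define

$$\gamma_{k+1}=\gamma_k+q\|p_k\|,\qquad A_k=P_kAP_k+q(e_kz_k^T+z_ke_k^T),$$

$$G_k(x_k+v)=f_k+g_k^Tv+\tfrac12A_k[v]+m_k\|v\|^2.$$

Note that $A_0=A$ and $A_ke_k=qz_k$. We answer the requests of the implementation as follows.

**Procedure 2 (responses during iteration $k$)**

(1) When a trial step $p$ is proposed, test whether $\|p\|$ is at most $\theta$ times the minimum of $d_k$ and the lengths of the earlier trial steps of this iteration.

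(2) If the test fails, report the value $F_k(x_k+p)$.

(3) If the test succeeds, report $f_{k+1}=f_k-pred(p)$, so that $p$ is accepted with $\rho=1$. Report the gradient $g_{k+1}$ from (ii), and set

$$d_{k+1}=\tfrac12(1-\theta)\|p_k\|,\qquad F_{k+1}=F_k+\chi\Big(\frac{x-x_{k+1}}{d_{k+1}}\Big)(G_{k+1}-F_k).$$

Parts (i)–(iii) form one induction over the trial steps. Part (ii) shows that every trial step is constrained, and part (iii) shows that the steps failing the test are rejected.

(i) *Lengths.* Suppose that $r_k\le\Delta_k\le\Delta^+$ and $d_k\ge r_k$. Number the trial steps of iteration $k$ from $0$. The length $\ell_i$ of trial $i$ satisfies

$$\sigma_1(\tau_1\sigma_1)^ir_k\le\ell_i\le\tau_2^iR.$$

After $i$ failures, the minimum in the test is at least $\theta^id_k$. So the test succeeds for some $i\le N_k$.

It follows that all trial lengths of iteration $k$ lie in $[r_{k+1},R]$, and that $d_{k+1}$ and $\Delta_{k+1}$ are at least $r_{k+1}$. Moreover, $d_{k+1}\le d_k/2$ and $\Delta_{k+1}\le\tau_3d_0/\sigma_1\le\Delta^+$. The accepted steps have total length at most $2d_0\le2R$. Hence every $\gamma_k$ lies in $J=[\gamma_0/2,2\gamma_0]$.

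(ii) *Gradients.* We choose the gradients so that, for every $k$, the full step is longer than $R$, $y_k^Tp_k>0$, and $c(B_k,g_k)\ge1/\delta_k$. We also require

$$\big\|p-\|p\|e_k\big\|\le\delta_k,\qquad\|g_k-\gamma_kz_k\|\le\delta_k,\qquad\|e_{k+1}-e_k\|+\|z_{k+1}-z_k\|\le\delta_k,\tag{4.6}$$

where $p$ is any step for $(g_k,B_k)$ with $r_{k+1}\le\|p\|\le R$.

Let $k$ be even. Suppose that $(g_k,B_k)$ is $(K,\epsilon)$-stiff, for some current values of $K$ and $\epsilon$, with $\gamma=\gamma_k$ and frame $(e_k,u_k,z_k)$. Once $p_k$ is known, Lemma 5 provides a frame $(\hat p_k,w,\nu)$. Apply Lemma 6 to this frame, with $\Gamma=q\|p_k\|$, $r=r_{k+2}$ and a new small parameter $\epsilon'$. Let $K'$ be the constant it provides.

Report $g_{k+1}=g'$, and keep $(e_{k+1},z_{k+1})=(e_k,z_k)$. Once $p_{k+1}$ is known, report $g_{k+2}=g''$ with $\gamma=\gamma_{k+2}$. Take $(e_{k+2},z_{k+2})$ from the frame of the resulting $(K',\epsilon')$-stiff pair.

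By Lemma 5, the numbers $|\omega|$, $|\omega|/\mu$ and $\alpha/|\omega|$ are all $O(\epsilon)$. For small $\epsilon'$, (4.2) and (4.3) then show that every left side in (4.6), at indices $k$ and $k+1$, is $O(\epsilon)$. The implied constants depend only on $K$, $r_{k+1}$, $R$ and $q$. Also $c(B_k,g_k)\to\infty$ as $\epsilon\to0$, by (4.1). If $\epsilon$ is small, then $g_{k+1}^T\nu\ge\gamma_0/4$, and (4.2) gives $c(B_{k+1},g_{k+1})\to\infty$ as $\epsilon'\to0$.

Thus there is a threshold $\epsilon_*(K,k)>0$ such that all requirements hold at $k$ and $k+1$, provided that $\epsilon\le\epsilon_*(K,k)$ and $\epsilon'$ is small enough. The constant $K'$ does not depend on $\epsilon'$ or $p_{k+1}$. When we report $g_{k+1}$, we can therefore also arrange that $\epsilon'\le\epsilon_*(K',k+2)$. The induction starts with $\epsilon_0=\epsilon_*(K,0)$.

(iii) *Rejections.* Let $x=x_k+p$ be a trial point, and let $j\le k$. Put

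$$t=\|p_j\|+\dots+\|p_{k-1}\|+\|p\|\in[r_{j+1},3R].$$

By (4.6), $\|x-x_j-te_j\|\le(2+6R)\delta_j$. Since $|g_j^Te_j|\le\delta_j$ and $A_j[e_j]=0$, there is a constant $C_1$, depending only on $R$, $\gamma_0$ and $\Lambda$, such that

$$G_j(x)\ge f_j+m_jt^2-C_1\delta_j\ge f_j\ge f_k.$$

By (4.5), $F_0(x)\ge f_0$ as well. The value $F_k(x)$ is a convex combination of $F_0(x),G_1(x),\dots,G_k(x)$. Hence $F_k(x)\ge f_k$. A step that fails the test therefore has $\rho\le0$ and is rejected.

(iv) *The limit function.* The support of $F_{k+1}-F_k$ lies in the ball of radius $2d_{k+1}$ about $x_{k+1}$. The distance from $x_k$ to any point of this ball lies between $\theta\|p_k\|$ and $(2-\theta)\|p_k\|$. The latter number is less than $\|p_k\|/\theta$. By the test, the ball therefore misses $x_k$ and the rejected points of iteration $k$. It also lies within distance $d_k$ of $x_k$, where $F_k=G_k$. In particular, these balls are nested, and no later modification changes a reported value or gradient.

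By (4.6), both $pred(p_k)$ and $G_k(x_{k+1})-f_k$ are $O(m_k)$. Also

$$\nabla G_k(x_{k+1})=(\gamma_k+q\|p_k\|)z_k+O(m_k)=g_{k+1}+O(m_k),$$

and $A_{k+1}-A_k=O(m_k)$. So the quadratic $G_{k+1}-G_k$, expanded about $x_{k+1}$, has coefficients $O(m_k)$. For every $j$, it follows that

$$\|F_{k+1}-F_k\|_{C^j}\le C_j'\,m_kr_{k+1}^{-j},$$

where $C_j'$ is independent of $k$ and $m$.

By the choice of $m_k$, the series $\varphi=\sum_k(F_{k+1}-F_k)$ converges in every $C^j$ norm, and $\|\varphi\|_{C^2}\le Cm$. The function $F_0+\varphi$ reproduces all our responses, so the implementation generates exactly this run on it. The iterates converge because $\sum\|p_k\|\le2d_0$. By (4.6), the gradient at their limit has norm at least $\gamma_0/2$. □

Call $x^*$ a *parabolic point* of $f$ if $g(x^*)\ne0$ and there is a unit vector $e\perp g(x^*)$ for which $\nabla^2f(x^*)e$ is a multiple of $g(x^*)$. Equivalently, one principal curvature of the level surface vanishes at $x^*$.

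**THEOREM 8.** Let $n\ge3$, and let $x^*$ be a parabolic point of $f\in C^2$. Fix an implementation, a sequence $\{M_k\}$ and $\delta>0$. There is a function $\tilde f\in C^2$ with $\|\tilde f-f\|_{C^2}<\delta$, equal to $f$ for $\|x-x^*\|\ge\delta$, on which the run from $x_0=x^*$ with suitable $B_0$ and $\Delta_0$ has property (S). If $f\in C^\infty$, then $\tilde f\in C^\infty$.

*Proof.* Write $g(x^*)=\gamma_0z$ with $\gamma_0>0$ and $\|z\|=1$. Let $A=\nabla^2f(x^*)$, so that $Ae=qz$. If $q=0$, add a small multiple of $ez^T+ze^T$ to $A$ to make $q\ne0$. Choose a unit vector $u$ orthogonal to $e$ and $z$. Put $f_0=f(x^*)$ and

$$g_0=\gamma_0z-\epsilon^2e,\qquad B_0=\epsilon^4ee^T+uu^T+\epsilon^{-4}zz^T,$$

with $B_0$ extended by the identity. This pair is $(K,\epsilon)$-stiff with $K=\max\{\gamma_0,1/\gamma_0\}$.

For $0<\varrho\le\min\{1,\delta/2\}$, set

$$F_0=f+\chi\big((x-x^*)/\varrho\big)(G_0-f),\qquad\Delta_0=\Delta^-=\Delta^+=\varrho/(3\sigma_2).$$

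Then (4.5) holds. By Taylor's theorem,

$$\|F_0-f\|_{C^2}=o(1)+O\big(\|A-\nabla^2f(x^*)\|+m+\epsilon^2/\varrho\big),$$

where $o(1)$ refers to $\varrho\to0$. First choose $\varrho$ and the change in $A$ small. Then fix $d_0$, choose $m$ small, and finally choose $\epsilon$ small. Lemma 7 gives the required function $\tilde f=F_0+\varphi$. □

We can now prove the main result.

**THEOREM 9.** Let $n\ge3$, let $f\in C^2$ have bounded level sets, and fix an implementation of Procedure 1.

(a) If $f$ is strongly pseudoconvex, then for every compact set $\Omega$ there is a $\delta>0$ with the following property. Whenever $\tilde f=f$ outside $\Omega$ and $\|\tilde f-f\|_{C^2}<\delta$, every run on $\tilde f$ stops at, or converges to, its unique minimizer.

(b) If $f$ is not strongly pseudoconvex, then there is a compact set $\Omega$ with the following property. For every $\delta>0$ and $\{M_k\}$, some $\tilde f$ with $\tilde f=f$ outside $\Omega$ and $\|\tilde f-f\|_{C^2}<\delta$ has a run with property (S). If $f\in C^\infty$, then $\tilde f$ can be taken in $C^\infty$.

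*Proof.* (a) Condition (1.5) says that $\max\{|g(x)^Tv|,\ v^T\nabla^2f(x)v\}>0$ for all unit vectors $v$. This expression has a positive minimum over $x\in\Omega$ and $\|v\|=1$. Small perturbations supported in $\Omega$ thus preserve (1.5), and Theorem 4 applies.

(b) At a nonstationary point, let $\kappa(x)$ be the smallest eigenvalue of the Hessian restricted to $g(x)^\perp$. This function is continuous, and its zeros are parabolic points. We shall make it change sign along a segment that contains no stationary point.

Let (1.5) fail at $x'$ for a vector $v$, and choose a unit vector $w\perp v$. Near $x'$, add $t\,(w^T(x-x')-\|x-x'\|^2)$ times a fixed cutoff function. For small $t>0$, the point $x'$ is now nonstationary and $\kappa(x')<0$.

Let $x''$ maximize $\|x\|$ over a level set so large that $x''$ is nonzero and lies outside the support of this cutoff. Then $x''$ minimizes $f$ over the half-space $\{x:(x-x'')^Tx''\ge0\}$. Hence $g(x'')$ is a nonnegative multiple of $x''$, and the Hessian is positive semidefinite on $(x'')^\perp$. Near $x''$, add $t\|x\|^2$ times another cutoff function. The point $x''$ is now nonstationary and $\kappa(x'')>0$.

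The image of the segment $[x',x'']$ under the gradient is a $C^1$ curve, so it has measure zero. We can therefore add an arbitrarily small linear function, cut off outside a neighborhood of the segment, so that the segment contains no stationary point. If this term is small enough, the two signs of $\kappa$ persist.

The perturbed function has a parabolic point on the segment, and Theorem 8 applies. All the perturbations can be taken arbitrarily small and supported in one fixed ball. □

The matrix $B_0$ in Theorem 8 is ill conditioned. The algorithm can also produce such a matrix by itself.

**THEOREM 10.** Let $n\ge3$. Fix an implementation, a radius $\Delta_0>0$ and a sequence $\{M_k\}$. There is a function $f\in C^\infty$, equal to $\|x\|^2$ outside a ball, on which the run from $x_0=0$ and $B_0=I$ has property (S).

*Proof.* Let $v_1,v_2,v_3$ be the first three coordinate vectors, and set $f_0=0$. In iterations $0$, $1$ and $2$, report the value that gives $\rho=1$ at the first trial step.

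Report $g_0=-v_1$, so that $p_0=\ell v_1$ with $\ell>0$. Then report $g_1=-v_2$. We have $y_0^Tp_0=\ell$ and

$$B_1=I-v_1v_1^T+(v_1-v_2)(v_1-v_2)^T/\ell.$$

Hence $p_1=(B_1+\lambda I)^{-1}v_2$ is a combination of $v_1$ and $v_2$ with positive coefficients. A unit vector $w\perp p_1$ in their span therefore has $g_1^Tw\ne0$.

Apply Lemma 6 with $\nu=v_3$, $\Gamma=1$, $J=\{1\}$, $r=\sigma_1\tau_1\|p_1\|$ and $R=\sigma_2\tau_3\Delta_1$. It supplies $g_2$ and $g_3$ such that $(g_3,B_3)$ is $(K,\epsilon)$-stiff, with $K$ fixed and $\epsilon$ as small as we wish. The radius $\Delta_3$ lies in a compact subinterval of $(0,\infty)$ that does not depend on $\epsilon$. The numbers $\hat p_1^Tx_i$ increase strictly for $i=0,\dots,3$. By (4.3), $x_3$ is at distance at least $1/K$ from the three earlier iterates.

Now use Lemma 7 at $x_3$, with $A=ez^T+ze^T$, $m=1$ and $d_0<1/K$. To obtain $F_0$, start with a smooth function that equals $G_0$ on the larger ball in (4.5) and equals $\|x\|^2$ far away. For $i=0,1,2$, use a cutoff function to blend it with $f_i+g_i^T(x-x_i)$ near $x_i$. Take the three neighborhoods disjoint, farther than $d_0$ from $x_3$, and so small that these affine functions exceed $f_3$ on them.

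Then (4.5) holds at $x_3$. The function $F_0+\varphi$ reproduces the first three iterations, and Lemma 7 gives the rest of the run. □

## 5. Concluding remarks.

**5.1. Summary.** For $C^2$ functions of three or more variables with bounded level sets, global convergence of Procedure 1 persists under small $C^2$ perturbations exactly when the function is strongly pseudoconvex. No radius rule allowed by Procedure 1 enlarges this class.

The failing runs give no warning through the usual tests: every accepted step achieves exactly its predicted decrease, and no update is skipped. By Lemma 2, however, the Rayleigh quotient $c(B_k,g_k)$ tends to infinity in every stalling run. The quantity that Carter [1] proposed to monitor thus detects every failure of this kind.

**5.2. Extensions.** Our results concern the update (2.3) in exact arithmetic. A code that skips the update whenever $y_k^Tp_k$ falls below a fixed positive multiple of $\|y_k\|\|p_k\|$ already contains a safeguard, since this rule enforces (1.3) for Lipschitz gradients. We have not treated dogleg or conjugate gradient steps, or algorithms that also update at rejected points.

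Three questions remain open. The first is whether Theorem 9(b) holds for $n=2$, where a stalling run must skip infinitely many updates and so cannot have all of property (S). The second is whether the perturbation can be made small in norms stronger than $C^2$. The third is whether convergence to a nonstationary point can occur for a set of initial data of positive measure.

## REFERENCES

(1) CARTER, R.G. [1987]. Safeguarding Hessian approximations in trust region algorithms, TR87-12, Department of Mathematical Sciences, Rice University.

(2) DAI, Y.-H. [2002]. Convergence properties of the BFGS algorithm, *SIAM J. Optim.*, 13, pp. 693–701.

(3) DAI, Y.-H. [2013]. A perfect example for the BFGS method, *Math. Programming*, 138, pp. 501–530.

(4) DIAO, R. [2026]. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686.

(5) DIEWERT, W.E., M. AVRIEL and I. ZANG [1981]. Nine kinds of quasiconcavity and concavity, *J. Econom. Theory*, 25, pp. 397–420.

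(6) DIOUANE, Y., M.L. HABIBOULLAH and D. ORBAN [2024]. Complexity of trust-region methods in the presence of unbounded Hessian approximations, Les Cahiers du GERAD G-2024-43.

(7) MASCARENHAS, W.F. [2004]. The BFGS method with exact line searches fails for non-convex objective functions, *Math. Programming*, 99, pp. 49–61.

(8) MASCARENHAS, W.F. [2014]. The divergence of the BFGS and Gauss Newton methods, *Math. Programming*, 147, pp. 253–276.

(9) NEMIROVSKI, A.S. and D.B. YUDIN [1983]. *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

(10) POWELL, M.J.D. [1975]. Convergence properties of a class of minimization algorithms, in *Nonlinear Programming 2*, O.L. Mangasarian, R.R. Meyer and S.M. Robinson, eds., Academic Press, New York, pp. 1–27.

(11) POWELL, M.J.D. [1976]. Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in *Nonlinear Programming*, R. Cottle and C. Lemke, eds., AMS, Providence, pp. 53–72.

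(12) POWELL, M.J.D. [1984]. On the global convergence of trust region algorithms for unconstrained minimization, *Math. Programming*, 29, pp. 297–303.

(13) SHULTZ, G.A., R.B. SCHNABEL and R.H. BYRD [1985]. A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties, *SIAM J. Numer. Anal.*, 22, pp. 47–67.

(14) XIE, Y. [2026]. BFGS on convex nonsmooth functions: convergence and failure, arXiv:2611.39599.
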